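# Oracle Asymptotic Normality of the Additive Regression Components for Non-Ergodic Itô Processes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The components of an additive regression can be estimated at the one-dimensional rate when the regressor is stationary and mixing. We show that, for a continuously observed elliptic Itô process and exogenous noise, no ergodic property of the regressor is needed. In white noise, a component can be estimated consistently at a point if and only if its own coordinate spends an infinite time near that point. A least squares estimator then has the optimal rate and the same normal limit as the oracle that knows the other components. The other coordinates may be transient. Their components need no smoothness and may change arbitrarily at every integer time.

## 1 Introduction

Let $X_t=(X_{t,1},\dots,X_{t,d})$, $t\ge0$, be an Itô process with drift $b_t$ and diffusion matrix $a_t$, where $d\ge2$. On $[0,T]$ we observe $X$ and a response
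$$dY_t=\Big\{m_1(X_{t,1})+\sum_{j=2}^d m_{j,\lfloor t\rfloor}(X_{t,j})\Big\}dt+d\xi_t,\tag{1}$$
where $\xi$ is a noise and the unknown functions are locally square integrable. The nuisance components $m_{j,n}$ may be unrelated from one *period* $[n,n+1)$ to the next. When they do not depend on $n$, (1) is the usual additive model. Fix a compact interval $J$, an interior point $x$ and a probability density $q$ on $J$. The quantity to be estimated is
$$\eta(x)=m_1(x)-\int m_1q .$$

The additive model was studied by Stone (1985). For independent data, Mammen, Linton and Nielsen (1999) and Horowitz, Klemelä and Mammen (2006) proved that a component can be estimated as well as if the others were known; see also Jirak, Meister and Rohde (2026). In continuous time, Debbarh and Maillot (2007, 2008) obtained the quadratic rate $T^{-2k/(2k+1)}$ and asymptotic normality, using the marginal integration of Linton and Nielsen (1995). They assume mixing, a design density with more than $kd$ derivatives and, for normality, a lower bound on the variance.

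Without stationarity, one recurrent regressor is treated by Karlsen, Myklebust and Tjøstheim (2007) and by Wang and Phillips (2009). Schienle (2011) treats additive models whose pairs of coordinates are recurrent. In all the additive results above, the nuisance coordinates keep returning to the same values. In (1) they need not, and the nuisance components cannot be estimated consistently at all.

We therefore eliminate them exactly. Let $L^2_0(J)$ be the space of square integrable functions on $J$ with integral zero. A weight $w\in L^2[0,T]$ is *balanced for* $\phi\in L_0^2(J)$ if
$$\int_0^T w_t\,g(X_{t,1})\,dt=\int\phi g,\qquad \int_{[n,n+1)\cap[0,T]}w_t\,g(X_{t,j})\,dt=0\tag{2}$$
for all $g\in L^2_{\rm loc}$, $j\ge2$ and $n\ge0$. Let $V_T(\phi)\le\infty$ be the infimum of $\|w\|_2^2$ over these weights. When it is finite, a unique weight $w(\phi)$ attains it. Given a kernel $K$ and a bandwidth $h$, set
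$$\widehat\eta_T(x)=\int_0^T w_t(\phi_h)\,dY_t,\qquad \phi_h(y)=\frac1hK\Big(\frac{y-x}h\Big)-q(y),\tag{3}$$
with $\widehat\eta_T(x)=0$ if no balanced weight exists. This is the least squares estimator of $\int\phi_hm_1$.

Let $\ell_T$ be the occupation density of the first coordinate on $[0,T]$, and let $L_T=\int_J\ell_T$ be the time it spends in $J$. An oracle who subtracts the nuisance components from $Y$ can use the weight
$$w_t^\circ(\phi)=\frac{\phi}{\ell_T}(X_{t,1}),\qquad V_T^\circ(\phi):=\|w^\circ(\phi)\|_2^2=\int\frac{\phi^2}{\ell_T}.\tag{4}$$
Denote the resulting estimator by $\widehat\eta^\circ_T(x)$. Our main result, Theorem 2, states that if $L_T\to\infty$ then, for every $\varepsilon>0$ and all large $T$,
$$V_T^\circ(\phi)\le V_T(\phi)\le(1+\varepsilon)V_T^\circ(\phi)+C_\varepsilon\frac{\|\phi\|_1^2}{L_T}\qquad\text{for all }\phi\in L^2_0(J).\tag{5}$$
For $\phi=\phi_h$ the last term is negligible as $h\to0$, so the nuisance components cost nothing to first order. The reason is that an elliptic path separates the components in an arbitrarily short time (Theorem 1).

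## 2 Hypotheses and Notations

The coefficients are progressively measurable for a filtration $(\mathcal F_t)$ satisfying the usual conditions, and $\int_0^t|b_s|^2ds<\infty$ for all $t$. They need not be continuous or Markovian. Put
$$\tau_1=\inf\{t\ge0:X_{t,1}\in J\},\qquad\tau_{n+1}=\inf\{t\ge\tau_n+1:X_{t,1}\in J\},$$
and call $[\tau_n,\tau_n+1]$ the $n$-th *episode*. We assume that, for a constant $\Lambda\ge1$:

**(X.1)** $\Lambda^{-1}I\le a_t\le\Lambda I$.

**(X.2)** On the $n$-th episode, $|b_t|\le\Gamma_n+\Lambda|X_t-X_{\tau_n}|$, where $\Gamma_n\ge0$ is $\mathcal F_{\tau_n}$-measurable and $\limsup_N N^{-1}\sum_{n\le N}\Gamma_n^2<\infty$ a.s.

Every bounded drift satisfies (X.2). By the ergodic theorem, so does a Lipschitz drift of a square integrable stationary ergodic diffusion, with $\Gamma_n=|b(X_{\tau_n})|$.

The statistical statements use the following conditions.

**(N.1)** Given the whole path of $X$, the linear map $w\mapsto\int w\,d\xi$ is centered and $E[(\int w\,d\xi)^2\mid X]\le\sigma^2\|w\|_2^2$.

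**(N.2)** $\xi$ is a centered Lévy process independent of $X$, with $E\xi_1^2=\sigma^2\in(0,\infty)$.

**(C.1)** $m_1$ is $k$ times continuously differentiable near $x$, with $k\ge1$.

**(K.1)** $K$ is bounded and compactly supported, $\int K=1$, and $\int u^iK(u)du=0$ for $0<i<k$.

**(Q.1)** $q\in L^2(J)$.

**(H.1)** $h=h_T$ is a function of the path of $X$. When $L_T\to\infty$, we have $hL_T\to\infty$ and $h=O(L_T^{-1/(2k+1)})$.

Condition (N.1) follows from (N.2). It also holds when $d\xi_t=e_t\,dt$, with $e$ centered, stationary, independent of $X$ and of integrable covariance.

For a set of times $S$, let $\ell^j_S$ be the density of the image of Lebesgue measure on $S$ under $t\mapsto X_{t,j}$. For bounded intervals $S$ it is bounded, and it lies within a factor $\Lambda$ of the semimartingale local time accumulated on $S$. Inequalities between densities hold almost everywhere.

Cubes are parallel to the axes. For a cube $Q=Q_1\times\dots\times Q_d$, let $\mathcal A(Q)\subset L^2(Q)$ be the space of additive functions $F=\sum_jg_j(x_j)$. We say that $Q$ is *$\kappa$-observed on $S$* if
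$$\int_S1_Q(X_t)F(X_t)^2dt\ge\kappa\int_QF^2\qquad\text{for all }F\in\mathcal A(Q).\tag{6}$$
By the Riesz theorem, every bounded functional $\lambda$ on $\mathcal A(Q)$ then has a representation
$$\lambda(F)=\int_Sv_tF(X_t)\,dt,\qquad\|v\|_2\le\kappa^{-1/2}\|\lambda\|,\qquad v_t=0\text{ if }X_t\notin Q.\tag{7}$$
If $S\subset[0,T]$ lies in one period and $\phi\in L_0^2(Q_1)$, the choice $\lambda(F)=\int\phi g_1$ gives a weight balanced for $\phi$.

Let $\mathcal M$ be the class of laws of driftless processes satisfying (X.1) with a fixed starting point. It is stable under translation, Brownian scaling and conditioning at a stopping time. Estimates that are uniform over $\mathcal M$ can therefore be applied conditionally. We use four known facts. The first three concern $X\in\mathcal M$, and their constants $c,C$ are uniform over this class.

**(P.1)** Each coordinate is a time-changed Brownian motion. Hence $E\|\ell^j_{[0,t]}\|_\infty^2\le Ct$. Almost surely, $\|\ell^j_{[s,t]}\|_\infty\le(t-s)^{3/8}$ for all short enough intervals in a bounded set. Moreover, $\ell^j_{[s,t]}$ is bounded away from zero on compact subsets of the interior of the range of that coordinate over $[s,t]$ (Ray, 1963).

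**(P.2)** Fix a Lipschitz curve starting at $X_0$. The probability that $X$ stays within $\varepsilon$ of it on $[0,t]$ has a positive lower bound depending only on $d,\Lambda,\varepsilon,t$ and the Lipschitz constant (Bass, 1998, Section I.8).

**(P.3)** If $A\subset B(X_0,1)$ has measure at least $\varepsilon$, the expected time spent in $A$ before leaving $B(X_0,2)$ is at least $c(d,\Lambda,\varepsilon)>0$ (Krylov and Safonov, 1979; see Krylov, 2021).

Consequently, if $A\subset[-1,1]^d$, $|A|\ge\varepsilon$ and $|X_0|\le R$, then $E\int_0^t1_A(X_s)ds\ge c(d,\Lambda,\varepsilon,R,t)$. Indeed, the exit time has bounded second moment and can be truncated. It then suffices to steer $X$, by (P.2), into a small subcube where $A$ has density at least $2^{-d}\varepsilon$, and to rescale.

**(P.4)** Martingale differences $D_i$ with values in the Hilbert–Schmidt operators satisfy
$$E\Big\|\sum_iD_i\Big\|_{\rm op}^4\le C\sum_{i,i'}E\big(\|D_i^*D_{i'}\|_{\rm HS}^2+\|D_iD_{i'}^*\|_{\rm HS}^2\big).$$
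This follows from the noncommutative Burkholder–Gundy inequality of Pisier and Xu (1997) with exponent 4.

## 3 Results

The argument has two parts. We first show that a short piece of path observes a cube with probability bounded below. We then use such cubes to balance the oracle weight locally in time.

The first lemma is a known type of estimate (Fabes and Stroock, 1984; Krylov, 2021). We include a planar proof by the perturbation method of Campanato (1967).

**Lemma 1.** *There are $p>2$ and $C$, depending only on $\Lambda$, with the following property. For $X\in\mathcal M$, $j\ne l$ and $Z_t=(X_{t,j},X_{t,l})$, the measure $E\int_0^11\{Z_t-Z_0\in\cdot\}dt$ has a density $\gamma$ with*
$$\|\gamma\|_p+\|(1+|z|)\gamma\|_2\le C .$$

**Proof.** Take $Z_0=0$ and put $\mu=E\int_0^\infty e^{-t}1\{Z_t\in\cdot\}dt$. Define $\nu_0$ and $\nu_1$ in the same way, with the extra factors $(a_{jj}+a_{ll})/2$ and $(a_{jj}-a_{ll})/2+ia_{jl}$ respectively. By (X.1),
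$$|\nu_1|\le\kappa_0\nu_0,\qquad\kappa_0=\frac{\Lambda^2-1}{\Lambda^2+1}<1.$$
With $\partial=\partial_1-i\partial_2$, Itô's formula gives $\Delta\nu_0+\operatorname{Re}\partial^2\nu_1=2(\mu-\delta_0)$ in distributions. Thus
$$\nu_0=\operatorname{Re}\mathsf S\nu_1+(1-\Delta)^{-1}(\nu_0-2\mu+2\delta_0),\qquad\mathsf S=\partial^2(1-\Delta)^{-1}.$$

The operator $\mathsf S$ is a contraction on $L^2$ and is bounded on $L^4$. By interpolation, $\kappa_0\|\mathsf S\|_{L^p\to L^p}<1$ for some $p>2$. The kernel of $(1-\Delta)^{-1}$ belongs to $L^p(\mathbb R^2)$, so the last term has $L^p$ norm at most $C$.

Convolve the identity with a nonnegative mollifier, absorb the first term on the right, and remove the mollifier. This gives $\|\nu_0\|_p\le C$, and $\gamma\le e\Lambda\nu_0$. Finally, $\gamma$ has bounded moments of every order, so the weighted estimate follows from Hölder's inequality. ∎

Put $p'=p/(p-1)\in(1,2)$. Compactness of conditional expectations between coordinates is a standard assumption for additive models (Breiman and Friedman, 1985). The next lemma establishes a compactness property for the occupation measure of a single path. Its dyadic decomposition is that of stochastic sewing (Lê, 2020).

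**Lemma 2.** *Let $X\in\mathcal M$, $j\ne l$, and let $\chi:\mathbb R^d\to[0,1]$ be Borel. On $L^2(\mathbb R)\times L^2(\mathbb R)$ define*
$$B(f,g)=\int_0^1\chi(X_t)f(X_{t,j})g(X_{t,l})\,dt.$$
*For each $n$ there is a random form $B_n$, with integral kernel $\gamma_n$, such that*
$$\|\gamma_n\|_2+\|\gamma_n\|_p\le C2^n,\qquad E\|B-B_n\|_{\rm op}\le C2^{-n/8}.$$

**Proof.** Put $r=2^{-n/2}$. For a dyadic interval $I=[s,s+r^2]$, let $\gamma_I$ be the density of
$$E\Big[\int_I\chi(X_t)1\{Z_t\in\cdot\}dt\,\Big|\,\mathcal F_s\Big],$$
and set $\gamma_n=\sum_I\gamma_I$. Lemma 1 and scaling give the bounds on $\gamma_n$. They also give $\|W_I\gamma_I\|_2\le Cr$, where $W_I(z)=1+|z-Z_s|/r$.

Let $I',I''$ be the halves of $I$. The kernels $D_I=\gamma_{I'}+\gamma_{I''}-\gamma_I$ are martingale differences with sum $\gamma_{n+1}-\gamma_n$. The variables $\zeta_I=1+r^{-1}\sup_{t\in I}|Z_t-Z_s|$ have bounded moments given $\mathcal F_s$, and $\|W_ID_I\|_2\le Cr\zeta_I$.

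Let $\tilde I$ be a dyadic interval of the same length, starting at $\tilde s$. For every $y$,
$$(1+|y-X_{s,j}|/r)(1+|y-X_{\tilde s,j}|/r)\ge1+|X_{s,j}-X_{\tilde s,j}|/r .$$
Inserting these weights in the composition of the two operators yields
$$\|D_I^*D_{\tilde I}\|_{\rm HS}^2\le Cr^4\zeta_I^2\zeta_{\tilde I}^2\,\varphi_I(X_{\tilde s,j}),\qquad\varphi_I(y)=(1+|y-X_{s,j}|/r)^{-2}.$$

The terms with $\tilde I=I$ have total expectation $O(r^2)$. If $\tilde s>s$, conditioning on $\mathcal F_{\tilde s}$ replaces $\zeta_{\tilde I}^2$ by a constant. Since $\varphi_I(X_{t,j})\ge\zeta_{\tilde I}^{-2}\varphi_I(X_{\tilde s,j})$ on $\tilde I$, we also have
$$r^2\varphi_I(X_{\tilde s,j})\le C\,E\Big[\int_{\tilde I}\varphi_I(X_{t,j})dt\,\Big|\,\mathcal F_{\tilde s}\Big].$$
Sum over the intervals $\tilde I$ later than $I$ and condition at the end of $I$. By (P.1), the result is at most $C\|\varphi_I\|_1\le Cr$. Hence
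$$\sum_{I,\tilde I}E\|D_I^*D_{\tilde I}\|_{\rm HS}^2\le Cr^2+Cr\sum_Ir^2E\zeta_I^2\le Cr.$$
The same bound holds for $D_ID^*_{\tilde I}$, using coordinate $l$. By (P.4), $E\|B_{n+1}-B_n\|_{\rm op}\le C2^{-n/8}$. Thus $B_n$ converges in norm at the stated rate.

For fixed bounded $f,g$, the difference $B(f,g)-B_n(f,g)$ is a sum of $2^n$ martingale differences of size $O(2^{-n})$, so it tends to zero in mean square. The form $B$ is bounded by (P.1). A countable dense family of pairs $(f,g)$ therefore identifies the limit as $B$. ∎

We record a consequence. For every $\theta>0$ there is $C_\theta$ such that, with probability at least $1-\theta$,
$$\int_0^1|f(X_{t,1})g(X_{t,j})|\,dt\le(\theta\|f\|_2+C_\theta\|f\|_1)\|g\|_2\tag{8}$$
for all $j\ge2$, all $f$, and all $g$ supported in an interval of length 2. To see this, take $\chi=1$ and choose $n$ so that the $d-1$ remainders have norm at most $\theta/2$ with that probability. Then use $B_n(|f|,|g|)\le C2^n\|f\|_{p'}\|g\|_{p'}$, the bound $\|g\|_{p'}\le2\|g\|_2$, and interpolation of $\|f\|_{p'}$ between $L^1$ and $L^2$.

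**Lemma 3.** *For $R\ge1$ and $t_0>0$ there is $c=c(d,\Lambda,R,t_0)>0$ such that, if $X\in\mathcal M$ and $|X_0|\le R$, the cube $Q=[-1,1]^d$ is $c$-observed on $[0,t_0]$ with probability at least $c$.*

**Proof.** Write $F=\sum g_j$ with $g_2,\dots,g_d$ centered, and equip $\mathcal A(Q)$ with the norm
$$|F|^2=\sum_j\|g_j\|_2^2=2^{1-d}\int_QF^2.$$
Put $G_t(F)=\int_0^t1_Q(X_s)F(X_s)^2ds$. We show that, for every $t>0$, each of the following statements holds, together with $|X_t|\le1$, with probability bounded below:
$$\int_0^t1_Q(X_s)g(X_{s,j})^2ds\ge\alpha\|g\|_2^2\quad\text{for all }j\text{ and all }g\in L^2[-1,1];\tag{9}$$
$$G_t\ge\tfrac\alpha4|\cdot|^2\quad\text{on a closed subspace of codimension at most }n_0;\tag{10}$$
$$G_t(F_0)\ge c_0\quad\text{and}\quad G_t\le c_0^{-1}|\cdot|^2 .\tag{11}$$
In (11), $F_0$ is any unit vector fixed in advance. All constants depend only on $d,\Lambda,R,t$.

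*Proof of (9).* Take a polygonal curve from $X_0$ that runs along each axis in turn from $-2$ to $2$ and ends at the origin. By (P.2), $X$ stays within $1/2$ of it with probability bounded below. On the $j$-th leg, coordinate $j$ then crosses $[-3/2,3/2]$ while the other coordinates stay in $[-1,1]$.

The local time of a Brownian crossing of $[-3/2,3/2]$ has an a.s. positive minimum on $[-1,1]$. By time change, the probability that $X$ follows the curve and (9) fails tends to zero with $\alpha$, uniformly over $\mathcal M$.

*Proof of (10).* Expand the square in $G_t(F)$. On the event (9), the diagonal terms give at least $\alpha|F|^2$. Apply Lemma 2, rescaled and with $\chi=1_Q$, to the cross terms. Choose $n$ so that the remainders have total norm at most $\alpha/2$, except on an event of probability less than half the lower bound in (9). The main parts define a self-adjoint operator of Hilbert–Schmidt norm at most $C2^n$. It has at most $n_0=\lceil16C^24^n/\alpha^2\rceil$ eigenvalues below $-\alpha/4$.

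*Proof of (11).* It suffices to bound $P(G_{t/2}(F_0)\ge c_0)$ below. Indeed, (P.2) then brings $X_t$ into the unit ball. Also $G_t\le d\max_j\|\ell^j_{[0,t]}\|_\infty|\cdot|^2$, so (P.1) gives the upper bound after decreasing $c_0$. Write $F_0=\sum g_j$, and let $\delta>0$ be small.

Suppose first that $\sum_j\|g_j\|_1\le\delta$. By Lemma 1, the cross terms have expected absolute value at most $C\sum_{j\ne l}\|g_j\|_{p'}\|g_l\|_{p'}$. This tends to zero with $\delta$, by interpolation. For a suitable fixed $\delta$, the claim follows from (9) at time $t/2$.

Suppose now that $\sum_j\|g_j\|_1>\delta$. Each $g_j$ is obtained from $F_0$ by marginal integration, so $\|F_0\|_{L^1(Q)}\ge c\delta$. Since $|F_0|=1$, the Paley–Zygmund inequality gives a set of measure bounded below on which $F_0$ is bounded away from zero. By (P.3), the expected time spent there before $t/2$ is bounded below. This time is at most $t/2$, and the claim follows.

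*Conclusion.* Apply (10) on $[0,t_0/2]$ and cut the remaining time into $n_0$ equal intervals. We remove one codimension on each of them.

Suppose the form $G$ accumulated so far is at least $\alpha'|\cdot|^2$ on a closed subspace of codimension at most $n$. Its spectral subspace $\mathcal E$ for $[0,\alpha')$ has dimension at most $n$. If $\mathcal E=0$ there is nothing left to prove. Otherwise choose a unit vector $F_0\in\mathcal E$ measurably, by normalizing the first nonzero projection of a fixed orthonormal basis.

With conditional probability bounded below, the form $G'$ of the next interval satisfies (11) and the path ends in the unit ball. For $F=F_1+uF_0$ with $F_1\perp\mathcal E$, we then have
$$G(F)\ge\alpha'|F_1|^2,\qquad c_0u^2\le2G'(F)+2c_0^{-1}|F_1|^2 .$$
So $G+G'$ is bounded below on $\mathcal E^\perp\oplus\mathbb RF_0$, by a constant depending only on $\alpha'$ and $c_0$. This subspace has codimension at most $n-1$. After $n_0$ steps the lemma follows. ∎

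**Theorem 1.** *Assume (X.1). Almost surely, for every $T>0$ and every compact interval $J$ interior to the range of $(X_{t,1})_{t\le T}$, there is $C<\infty$ such that*
$$V_T(\phi)\le C\|\phi\|_2^2\qquad\text{for all }\phi\in L_0^2(J).$$
*In particular, a noiseless record of any positive length determines $m_1$ a.e. on that range, up to a constant.*

**Proof.** By localization and Girsanov's theorem we may take $X\in\mathcal M$. Let $r=2^{-i}$ and consider the cells $\Delta=[ur,(u+1)r]$, for integers $|u|\le r^{-2}$.

For each cell, define successive trials of duration $r^2$. Each starts at the first visit of the first coordinate to $\Delta$ after the preceding trial has ended. A trial succeeds if the cube of half-side $2r$ centered at its starting position is $cr^{2-d}$-observed during the trial. By Lemma 3 and scaling, the conditional probability of success is at least $c$, independently of $r$.

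By Azuma's inequality, the probability that $\lceil r^{-1/2}\rceil$ trials occur and fewer than $cr^{-1/2}/2$ of them succeed is at most $\exp(-c'r^{-1/2})$. By the Borel–Cantelli lemma, almost surely this happens for no cell once $r$ is small.

By (P.1), $\ell_T$ is bounded below near $J$, and for small $r$ each trial adds at most $r^{3/4}$ to it. Every cell meeting $J$ therefore has more than $r^{-1/2}$ trials starting before $T$. At most $T+2$ of them straddle an integer or the time $T$. So each such cell has a successful trial inside $[0,T]$ and inside one period.

The interiors of the first sides of these finitely many cubes cover $J$. Passing mass through their overlaps, write $\phi$ as a sum of functions of integral zero, each supported in one side and of norm at most $C\|\phi\|_2$. Apply (7) to each of them. ∎

To obtain the constant $1+\varepsilon$ in (5), nearly all the local time must be spent in observed cubes.

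**Lemma 4.** *For every $\delta\in(0,1)$ there are $\rho,\kappa>0$ and an integer $M$ with the following property. Let $X\in\mathcal M$, $t^*\in[0,1]$ and $0<\theta\le\delta^2$. Cut $[0,1]$ into $M$ equal pieces, and keep a piece $I$ with right endpoint $s$ when:*

1. *$I\cup[s,s+\delta^2]\subset[0,1]\setminus\{t^*\}$;*
2. *the oscillation of $X$ on $I$ is at most $\rho$;*
3. *some cube $Q_I$ centered at $X_s$, with half-side in $[\rho,1]$, is $\kappa$-observed on $[s,s+\delta^2]$;*
4. *the event (8) holds.*

*Let $U$ be the union of the other pieces. Then, for every interval $\Delta$ of length $M^{-1/2}$,*
$$E\|\ell^1_U\|_{L^\infty(\Delta)}\le C(d,\Lambda)\,\delta .$$

**Proof.** We first arrange that condition 3 fails with probability at most $\delta$, given $\mathcal F_s$. Take $n$ consecutive dyadic radii $r\le\delta$. The windows $[s+r^2/2,s+r^2]$ are disjoint. Call $r$ admissible if $|X_{s+r^2/2}-X_s|\le Rr$. By Markov's inequality, more than half the radii are inadmissible with probability at most $d\Lambda/R^2$.

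For an admissible $r$, Lemma 3 shows that the cube of half-side $r$ centered at $X_s$ is $c_Rr^{2-d}$-observed on its window with conditional probability at least $c_R$. All radii thus fail with probability at most
$$d\Lambda/R^2+(1-c_R)^{n/2}.$$
Choose $R$, and then $n$, to make this at most $\delta$. This fixes $\rho$ and $\kappa$.

Next take $M\ge\delta^{-2}$ so large that condition 2 holds for all pieces with probability at least $1-\delta^2$. This is possible because fourth moments bound the failure probability by $C/(M\rho^4)$. By (P.1) and the Cauchy–Schwarz inequality, the pieces lost through conditions 2 and 4 contribute at most $C\delta$. Those lost through condition 1 lie in two intervals of length at most $3\delta^2$, and also contribute at most $C\delta$.

The pieces lost through condition 3 contribute at most $\delta\sum_IE\|\ell^1_I\|_{L^\infty(\Delta)}$. Let $\pi_I$ be the probability that the first coordinate meets $\Delta$ during $I$. Applying (P.1) at the hitting time gives
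$$E\|\ell_I^1\|_{L^\infty(\Delta)}\le CM^{-1/2}\pi_I.$$
After that time, with probability at least $1/2$, the coordinate stays within $CM^{-1/2}$ of $\Delta$ for a time $1/M$. These time intervals overlap at most twice, so (P.1) gives $M^{-1}\sum_I\pi_I\le CM^{-1/2}$. Hence $\sum_IE\|\ell^1_I\|_{L^\infty(\Delta)}\le C$. ∎

**Theorem 2.** *Assume (X.1)–(X.2). Almost surely on $\{L_\infty=\infty\}$, there is $C<\infty$ such that*
$$C^{-1}L_T\le\ell_T\le CL_T\quad\text{on }J\text{ for all large }T,$$
*and for every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that (5) holds for all large $T$, simultaneously for all $\phi\in L_0^2(J)$.*

**Proof.** It is enough to work, for each integer $\bar\Gamma$, on the event where $L_\infty=\infty$ and the upper limit in (X.2) is less than $\bar\Gamma$. Constants may depend on $d,\Lambda,J,\bar\Gamma$.

Let $N$ be the number of episodes completed by time $T$. The first coordinate is in $J$ only during episodes, so $L_T\le N+1$ and $N\to\infty$. Let $\ell_n^*$ be the supremum norm of its occupation density on episode $n$, and let $J'$ be the closed 2-neighborhood of $J$.

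Apply the selection of Lemma 4 to each completed episode, with $t^*=\lceil\tau_n\rceil-\tau_n$. Now let $U$ denote the complement in $[0,T]$ of the kept pieces. We establish that, almost surely for large $T$,
$$\ell_T\ge cN\ \text{ on }J',\qquad V_T(\phi)\le C\|\phi\|_2^2/N\ \text{ for }\phi\in L_0^2(J'),\tag{12}$$
$$\sum_{n\le N+1}(\ell_n^*)^{3/2}\le CN,\tag{13}$$
$$\|\ell_U^1\|_{L^\infty(J)}\le\varepsilon N.\tag{14}$$
In (14), $\delta=\delta(\varepsilon)$ is small and $\theta\le\delta^2$ is arbitrary but fixed.

We first deal with the drift. Gronwall's lemma bounds the conditional moments of $\sup|X_t-X_{\tau_n}|/(1+\Gamma_n)$ over episode $n$. By Girsanov's theorem for drifts of linear growth, the law $P_1$ of the episode given $\mathcal F_{\tau_n}$ is equivalent to the restriction $P_0$ of a law in $\mathcal M$. Both relative entropies are at most $C(1+\Gamma_n^2)$. The entropy inequality gives, for any path event $A$,
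$$P_1(A)\log\frac1{P_0(A)}+P_0(A)\log\frac1{P_1(A)}\le C(1+\Gamma_n^2).\tag{15}$$
We also use the strong law for martingale differences with bounded second moments, along the filtration $(\mathcal F_{\tau_n})$.

*Proof of (12).* Take the cube with first side $J'$ whose other sides are centered at the coordinates of $X_{\tau_n}$. Take also a subinterval of episode $n$, of length $1/2$, inside one period and determined by $\tau_n$. By Lemma 3, applied at the start of this subinterval, the cube is $c$-observed on it with $P_0$-probability bounded below.

By (15), the same is true under $P_1$ when $\Gamma_n^2\le2\bar\Gamma$. This holds for at least half of the indices $n\le N$. The strong law therefore gives at least $cN$ successful episodes.

Applying (6) to functions of $x_1$ alone proves the first assertion. The weights (7) of the successful episodes are balanced for $\phi$ and have disjoint supports. Averaging them proves the second.

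*Proof of (13).* For a continuous semimartingale, each $L^u$ norm, $u\ge1$, of the maximal local time is bounded by a constant times the $L^u$ norm of the square root of its bracket plus the total variation of its drift (Barlow and Yor, 1982). So $z_n=\ell_n^*/(1+\Gamma_n)$ has bounded conditional moments of all orders. Young's inequality gives $(\ell_n^*)^{3/2}\le z_n^6+(1+\Gamma_n)^2$. The strong law and (X.2) conclude.

*Proof of (14).* Cover $J$ by finitely many intervals $\Delta$ of length $M^{-1/2}$, and fix one. Let $u_n\le\ell_n^*$ be the $L^\infty(\Delta)$ norm of the discarded occupation density in episode $n$. Lemma 4 gives $P_0(u_n>\sqrt\delta)\le C\sqrt\delta$.

By (15), (X.2) and the strong law, for small $\delta$ at most $CN/\log(1/\delta)$ indices $n\le N$ have $u_n>\sqrt\delta$. Count the incomplete episode among them. Hölder's inequality and (13) give
$$\|\ell^1_U\|_{L^\infty(\Delta\cap J)}\le N\sqrt\delta+CN\{\log(1/\delta)\}^{-1/3}.$$
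This proves (14).

*Construction of a balanced weight.* By (12) and (13), $\ell_T\asymp N\asymp L_T$ on $J$. Hence $V_T^\circ(\phi)\asymp\|\phi\|_2^2/N$. Fix $\phi\in L^2_0(J)$ and put
$$f=\phi/\ell_T,\qquad\omega=\theta\|f\|_2+C_\theta\|f\|_1\le\frac CN\big(\theta\|\phi\|_2+C_\theta\|\phi\|_1\big).$$
Below, $C_\delta$ does not depend on $\theta$.

Let $I$ be a kept piece during which the first coordinate meets $J$. For $F\in\mathcal A(Q_I)$, let $\bar F$ be the average of $F$ over the first variable, and set
$$\lambda_I(F)=\int_If(X_{t,1})\bar F(X_t)\,dt .$$
This is well defined because $X_t\in Q_I$ on $I$. We can write $\bar F=\sum_{j\ge2}\tilde g_j(x_j)$ with $\|\tilde g_j\|_2\le C_\delta\|F\|_{L^2(Q_I)}$. By (8), $\|\lambda_I\|\le C_\delta\omega$.

Let $v_I$ represent $\lambda_I$ as in (7), on the window $[s,s+\delta^2]$ following $I$. Define
$$w=w^\circ(\phi)\,1_{[0,T]\setminus U}-\sum_Iv_I .$$
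Each episode contains at most $M$ pieces together with their windows, so
$$\|w\|_2\le V_T^\circ(\phi)^{1/2}+C_\delta\sqrt N\,\omega.$$

If $F=g(x_j)$ with $j\ge2$, then $\bar F=F$. Moreover, $I$ and its window lie in the same period. Thus $w$ satisfies the second condition of (2) exactly.

For $F=g(x_1)$ we obtain $\int w_tg(X_{t,1})dt=\int(\phi-\phi')g$, where
$$\phi'=f\ell_U^1+\sum_I\lambda_I(1)\,e_I$$
and $e_I$ is the uniform density on the first side of $Q_I$. The function $\phi'$ is supported in $J'$. It has integral zero, because $\int w=\int\phi=0$. By (14),
$$\|\phi'\|_2\le C\varepsilon\|\phi\|_2+C_\delta N\omega.$$

Add to $w$ the weight balanced for $\phi'$ given by (12). The sum is balanced for $\phi$, and therefore
$$V_T(\phi)^{1/2}\le V_T^\circ(\phi)^{1/2}+(C\varepsilon+C_\delta\theta)\frac{\|\phi\|_2}{\sqrt N}+C_\delta C_\theta\frac{\|\phi\|_1}{\sqrt N}.$$
Choose $\theta$ with $C_\delta\theta\le\varepsilon$. Squaring and renaming $\varepsilon$ gives the upper bound in (5). The events used do not depend on $\phi$, and countably many values of $\varepsilon$ suffice.

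Finally, (2) with $g=f$ gives $\langle w(\phi),w^\circ(\phi)\rangle=V_T^\circ(\phi)$. Hence
$$\|w(\phi)-w^\circ(\phi)\|_2^2=V_T(\phi)-V_T^\circ(\phi),\tag{16}$$
which proves the lower bound. ∎

From now on write $V_T=V_T(\phi_h)$ and $V_T^\circ=V_T^\circ(\phi_h)$, and put
$$\beta(x)=\frac{m_1^{(k)}(x)}{k!}\int u^kK(u)\,du.$$

**Theorem 3.** *Assume (X.1)–(X.2), (N.1), (C.1), (K.1), (Q.1) and (H.1). For almost every path with $L_\infty=\infty$, the following hold uniformly over all nuisance components.*

*(a) We have $V_T\sim V_T^\circ\asymp(hL_T)^{-1}$ and*
$$E\big[(\widehat\eta_T(x)-\widehat\eta^\circ_T(x))^2\mid X\big]=o(V_T^\circ).$$

*(b) If $h\asymp L_T^{-1/(2k+1)}$, then*
$$E\big[(\widehat\eta_T(x)-\eta(x))^2\mid X\big]=O\big(L_T^{-2k/(2k+1)}\big).$$

*(c) Under (N.2), conditionally on $X$,*
$$\frac{\widehat\eta_T(x)-\eta(x)-h^k\beta(x)}{\sigma\sqrt{V_T^\circ}}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$

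**Proof.** We have $\|\phi_h\|_1\le C$ and $\|\phi_h\|_2^2\sim h^{-1}\int K^2$. Theorem 2 therefore gives $V_T\sim V_T^\circ\asymp(hL_T)^{-1}$. By (2),
$$\widehat\eta_T(x)=\int\phi_hm_1+\int_0^Tw(\phi_h)\,d\xi,$$
an expression free of the nuisance components. The same identity holds for the oracle with $w^\circ$. Now (16) and (N.1) prove (a).

Taylor's formula gives $\int\phi_hm_1=\eta(x)+h^k\beta(x)+o(h^k)$. Together with (N.1), this proves (b).

By (a) and (H.1), it remains to treat $\int v\,d\xi$, where $v=w^\circ(\phi_h)/\sqrt{V_T^\circ}$. We have $\|v\|_2=1$ and $\|v\|_\infty\to0$ if $q$ is bounded. In general, the part of $v$ coming from $q$ has $L^2$ norm $O(\sqrt h)$ and may be dropped. The remaining part $v'$ satisfies $\|v'\|_2\to1$ and $\|v'\|_\infty\le C(hL_T)^{-1/2}\to0$. The Lévy exponent is $\Psi(z)=-\sigma^2z^2/2+o(z^2)$ at zero, so
$$E\big[e^{is\int v'd\xi}\mid X\big]=\exp\int_0^T\Psi(sv'_t)\,dt\longrightarrow e^{-\sigma^2s^2/2}.$$
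This proves (c). ∎

For example, let the first coordinate be a Brownian motion and the others Brownian motions with nonzero drift, with any nonsingular covariance. Each nuisance coordinate then leaves every bounded set for ever. Yet $L_T$ is of order $\sqrt T$ in probability, and $\eta(x)$ has quadratic rate $T^{-k/(2k+1)}$ whatever $d$ may be.

The condition $L_\infty=\infty$ and the rate cannot be improved.

**Theorem 4.** *Assume (X.1)–(X.2) and (Q.1). Let $\xi/\sigma$ be a Brownian motion independent of $X$, and let the nuisance components be known. For almost every path with $L_\infty<\infty$, no estimator of $\eta(x)$ is conditionally consistent for all smooth $m_1$. For almost every path with $L_\infty=\infty$,*
$$\liminf_{T\to\infty}L_T^{2k/(2k+1)}\inf_{\tilde\eta}\sup_{\|m_1^{(k)}\|_\infty\le1}E\big[(\tilde\eta-\eta(x))^2\mid X\big]>0 .$$

**Proof.** Take $\psi$ smooth and compactly supported, with $\psi(0)>0$ and $\|\psi^{(k)}\|_\infty\le1$. Compare $m_1=0$ with $m_1(y)=h^k\psi((y-x)/h)$. For small $h$ the second function is supported in $J$, and the two values of $\eta(x)$ differ by $h^k(\psi(0)+o(1))$.

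If $L_\infty<\infty$, fix such an $h$. Then $\int_0^\infty m_1(X_{t,1})^2dt<\infty$. By the Cameron–Martin theorem, the two conditional laws of the entire record are equivalent, and no estimator is consistent under both.

If $L_\infty=\infty$, take $h=L_T^{-1/(2k+1)}$. The Kullback–Leibler divergence is $(2\sigma^2)^{-1}\int m_1^2\ell_T$, which is bounded by Theorem 2. Le Cam's two-point inequality gives the result. ∎

**Remark.** Three features of the model are essential for exact balancing: the rough paths, the continuous record and the additivity of the nuisance. The nuisance functions fill the whole observation space, and only the zero weight is balanced, in each of the following cases:

- $X_{t,2}=t$;
- a Brownian regressor is sampled at finitely many fixed times;
- a Borel interaction $g(X_{t,2},X_{t,3})$ of Brownian coordinates is allowed, since almost every time is a simple point of a planar Brownian path.

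Condition (N.1) excludes feedback from the noise to the regressor, and we make no claim in that case.

We end with confidence intervals. Their length is computed from the data, without knowing how fast $L_T$ grows.

**Corollary 1.** *Under the hypotheses of Theorem 3(c), suppose that $h=o(L_T^{-1/(2k+1)})$. Let $\widehat\sigma_T^2=[Y]_T/T$, where $[Y]$ is the quadratic variation, and let $z$ be the standard normal quantile of order $1-\alpha/2$. For almost every path with $L_\infty=\infty$,*
$$P\Big(|\widehat\eta_T(x)-\eta(x)|\le z\,\widehat\sigma_T\Big(\int\frac{\phi_h^2}{\ell_T}\Big)^{1/2}\ \Big|\ X\Big)\longrightarrow1-\alpha .$$

**Proof.** We have $[Y]=[\xi]$, so $\widehat\sigma_T^2\to\sigma^2$ a.s. by the strong law. Also $h^k=o(\sqrt{V_T^\circ})$. Apply Theorem 3(c). ∎

## References

Barlow, M. T. and Yor, M. (1982). Semi-martingale inequalities via the Garsia–Rodemich–Rumsey lemma, and applications to local times. *J. Funct. Anal.* 49, 198–229.

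Bass, R. F. (1998). *Diffusions and Elliptic Operators.* Springer.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* 80, 580–598.

Campanato, S. (1967). Un risultato relativo ad equazioni ellittiche del secondo ordine di tipo non variazionale. *Ann. Scuola Norm. Sup. Pisa* 21, 701–707.

Debbarh, M. and Maillot, B. (2007). Additive regression model for continuous time processes. arXiv:0706.1154.

Debbarh, M. and Maillot, B. (2008). Asymptotic normality of the additive regression components for continuous time processes. arXiv:0802.3469.

Fabes, E. B. and Stroock, D. W. (1984). The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations. *Duke Math. J.* 51, 997–1016.

Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* 12, 271–298.

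Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

Karlsen, H. A., Myklebust, T. and Tjøstheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. *Ann. Statist.* 35, 252–299.

Krylov, N. V. (2021). On stochastic equations with drift in $L_d$. *Ann. Probab.* 49, 2371–2398.

Krylov, N. V. and Safonov, M. V. (1979). An estimate of the probability that a diffusion process hits a set of positive measure. *Soviet Math. Dokl.* 20, 253–255.

Lê, K. (2020). A stochastic sewing lemma and applications. *Electron. J. Probab.* 25.

Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* 82, 93–100.

Mammen, E., Linton, O. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* 27, 1443–1490.

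Pisier, G. and Xu, Q. (1997). Non-commutative martingale inequalities. *Comm. Math. Phys.* 189, 667–698.

Ray, D. (1963). Sojourn times of diffusion processes. *Illinois J. Math.* 7, 615–630.

Schienle, M. (2011). Nonparametric nonstationary regression with many covariates. Discussion paper, Humboldt-Universität zu Berlin.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13, 689–705.

Wang, Q. and Phillips, P. C. B. (2009). Structural nonparametric cointegrating regression. *Econometrica* 77, 1901–1948.
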